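# The number of persons and the accessibility of optima in smooth exchange economies

Claude

*Autonomous unpublished manuscript*

Pure exchange economies are considered in which the utility functions are $C^\infty$, have positive partial derivatives, and have indifference surfaces whose closures miss the boundary of the orthant. No convexity, analyticity or genericity is assumed. With four or more persons, one can trade to a local Pareto optimum from every state that is not a trade optimum, along a continuous curve that is piecewise smooth before its last instant. With three persons one can trade from such a state to within any distance of a local Pareto optimum, but an example shows that one may be unable to reach any. With two persons, as Simon and Titus found, one may be unable to get near one.

## 1. Introduction

Simon and Titus (1975, section 8) ask whether gradual, voluntary trade can always carry an initial distribution of commodities to an optimum. They give two $C^\infty$ models, each with two persons and three commodities, in which it cannot. They take these as evidence for the importance of convexity, and they conjecture that genericity or analyticity could replace it.

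The positive results known to us do restrict preferences in such ways. Smale (1976), Schecter (1977) and Bottazzi (1994) work with convex preferences. Wan (1975) and de Melo (1977) study generic mappings on compact manifolds.

We show that the obstruction depends on the *number of persons*. Assume only that utilities are smooth and monotone and satisfy the usual boundary condition (axioms B1–B3 below). Start from a state that is not a trade optimum, and allow continuous trade curves. Then the situation is as follows.

| Persons | Can one always get near a local Pareto optimum? | Can one always reach one? |
|---|---|---|
| 2 | No (Simon–Titus; Example 1) | No |
| 3 | Yes (Theorem 2) | No (Theorem 4) |
| 4 or more | Yes | Yes (Theorem 1, Corollary 1) |

The rows for three or more persons hold for every number $c\ge2$ of commodities. If marginal rates of substitution are initially unequal, the curve in Theorem 1 benefits everybody at every moment. It is smooth except possibly at its last instant, and is smooth there too if just one person has an analytic utility. These are existence theorems; we do not claim that a prescribed market process follows the curve.

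Four persons matter because they contain two disjoint pairs. While one pair crosses a ridge of its joint surplus, the other can absorb the temporary gain by a deliberately inefficient exchange, and release it when the first pair descends. The geometry is related to the mountain climbing problem of Homma (1952) and Whittaker (1966), from which we take the idea of following a level curve in a rectangle. The reduction of $p$ utilities to a single function is due to Simon and Titus (1975, section 6).

Sections 2 and 3 fix the model, and section 4 makes the reduction. Section 5 contains the climbing lemma, which is applied to four or more persons in section 6. Section 7 uses second derivatives to treat three persons, and section 8 constructs the counterexamples. For Sard's theorem and the Jordan–Brouwer theorem, see Guillemin and Pollack (1974).

## 2. Pareto economic systems

There are $p\ge2$ persons and $c\ge2$ commodities. Let $\mathbf R^c_+$ be the open positive orthant, fix total resources $a\in\mathbf R^c_+$, and let
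$$\Omega=\{x\in(\mathbf R^c_+)^p \mid x^1+\dots+x^p=a\}.$$
Person $i$ has utility $u_i(x)=\bar u_i(x^i)$, and $u=(u_1,\dots,u_p)$. The following axioms are in force throughout.

**(B1)** Each $\bar u_i:\mathbf R^c_+\to\mathbf R$ is smooth, that is, $C^\infty$.

**(B2)** All first partial derivatives of $\bar u_i$ are positive.

**(B3)** For each value $h$ of $\bar u_i$, the set $\{\bar u_i\ge h\}$ is closed in $\mathbf R^c$.

B3 is the boundary condition of Debreu (1972). The next lemma shows that it only serves to keep trade away from the boundary.

**Lemma 1.** *Let $q=(q_1,\dots,q_p)$ be utilities satisfying B1 and B2. Let $Z\subset\Omega$ be compact, and suppose $y\in Z$ whenever $q(y)\ge q(x)$ for some $x\in Z$. Then there are utilities $u$ satisfying B1–B3 such that $u=q$ near $Z$, and $Z$ has the same property for $u$.*

*Proof.* Take a smooth $\chi$ with $0\le\chi'\le1$, $\chi(t)\ge\max(0,t)$, and $\chi(t)=0$ for $t\le-1$. Put $w(y)=C+\sum_j\log y_j$ and $\bar u_i=q_i-\chi(q_i-w)$. Then B1 and B2 hold, and $\bar u_i\le w$ gives B3. For large $C$ we have $u=q$ near $Z$. The last assertion follows from $u\le q$. ∎

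*Remark.* Simon and Titus use utilities that are smooth on the closed orthant. By Lemma 1, our results on reaching or approaching a local optimum from $x$ apply to such utilities whenever B2 holds and no boundary state is weakly preferred to $x$ by everybody.

## 3. Trades and optima

A state $y$ is *Pareto preferred* to $x$ if $u(y)\ge u(x)$ and $u(y)\ne u(x)$. A state is a *Pareto optimum* (PO) if no state is Pareto preferred to it. It is a *local Pareto optimum* (LPO) if no nearby state is.

A *trade curve* is a continuous $\gamma:[0,1]\to\Omega$ such that $\gamma(t)$ is Pareto preferred to $\gamma(t')$ whenever $t'<t$. Following Simon and Titus, $x$ is a *trade optimum* (TO) if no piecewise smooth trade curve starts at $x$. Every LPO is a TO.

Adapting a term of Smale (1973), we call a trade curve *admissible* if it is smooth on $[0,1)$ and $(u_i\circ\gamma)'>0$ there for every $i$.

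Let $\theta$ be the closed set of states at which all the $D\bar u_i(x^i)$ are proportional. Under B2, $\theta$ is the critical set of $u$, and an admissible line segment starts at every $x\notin\theta$ [Simon and Titus (1975), Theorems 1 and 2].

A piecewise smooth trade curve cannot stay in $\theta$. There we have $\sum\lambda_iDu_i=0$ with all $\lambda_i>0$, which would force every $(u_i\circ\gamma)'$ to vanish. So from any state that is not a TO one can trade to a state outside $\theta$, and it suffices to study initial states $x\notin\theta$.

## 4. Reduction to a single function

Let $e=(1,\dots,1)\in\mathbf R^c$ and $H=e^\perp$. For each $s\in H$ and each value $h$ of $\bar u_i$, there is a unique number $m_i(s,h)$ with
$$\bar u_i(s+m_i(s,h)e)=h .$$
Indeed, $s+\mathbf Re$ meets the orthant in a half-line on which $\bar u_i$ has positive derivative. The utility exceeds $h$ far out by B2, and is below $h$ near the endpoint by B3. The function $m_i$ is smooth, and $\partial m_i/\partial h>0$.

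Given $x\notin\theta$, move along a short admissible segment to a state $x'\notin\theta$. We now hold persons $1,\dots,p-1$ at the utilities they have at $x'$, and write $m_i(s)=m_i(s,u_i(x'))$ for $i<p$. Write $a=a_0+\alpha e$ with $a_0\in H$, and let
$$M=\{s\in H^p\mid s_1+\dots+s_p=a_0\}.$$
This is an affine space of dimension $(c-1)(p-1)$. For $s\in M$ put
$$X^i(s)=s_i+m_i(s_i)e\quad(i<p),\qquad X^p(s)=s_p+\Big(\alpha-\sum_{i<p}m_i(s_i)\Big)e ,$$
and define $s^0$ by $X(s^0)=x'$.

Subtract a constant from $\bar u_p$ so that it takes the value $0$ and $u_p(x')>0$. Let $U=\max(\bar u_p,0)$ in the orthant and $U=0$ elsewhere. By B3, $U$ is continuous. Our single function is
$$G=U\circ X^p:M\to[0,\infty).$$
It is continuous and has compact support. Where $G>0$, it is smooth, $X(s)\in\Omega$, and
$$\sum_{i<p}m_i(s_i)+m_p(s_p,G(s))=\alpha. \tag{1}$$
Write $Dm_i$ and $Q_i$ for the first and second derivatives of $m_i$ with respect to $s_i$. For $i=p$ they are evaluated at $h=G(s)$.

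**Lemma 2.** *Suppose $G(s)>0$.*

1. *$DG(s)v=-\lambda(s)\sum_i Dm_i\,v_i$, with $\lambda$ smooth and positive. So $s$ is critical if and only if all the $Dm_i$ agree, that is, $X(s)\in\theta$.*
2. *If $s$ is critical, then $D^2G(v,w)=-\lambda\sum_iQ_i(v_i,w_i)$. For $p\ge3$, this form vanishes only if every $Q_i$ does.*
3. *If $s$ is a local (global) maximum of $G$, then $X(s)$ is an LPO (a PO).*

*Proof.* The formulas come from differentiating (1). Given distinct persons $i,j,k$, let $v$ be a transfer between $i$ and $j$, and $w$ a transfer between $i$ and $k$. Then $D^2G(v,w)=-\lambda Q_i(v_i,w_i)$, which completes part 2.

For part 3, let $y$ be Pareto preferred to $X(s)$, and let $s'$ consist of the $H$-components of the $y^i$. Then $y^i=X^i(s')+t_ie$ with $t_i\ge0$ for $i<p$, and $X^p(s')=y^p+(\sum t_i)e$. Hence $G(s')>G(s)$. If $y$ is near $X(s)$, then $s'$ is near $s$. ∎

An *ascent* is a piecewise smooth path in $\{G>0\}$ such that $G$ has positive derivative along each closed piece. A *climb* is a continuous path on $[0,1]$ that is an ascent on each $[0,t]$ with $0<t<1$. Along a climb only person $p$ gains, but the gain can be shared.

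**Lemma 3.** *If $\sigma$ is a climb from $s^0$, there is an admissible curve from $x$ to $X(\sigma(1))$. If $\sigma$ is smooth near $t=1$, this curve can be taken smooth on $[0,1]$.*

*Proof.* Run through the segment from $x$ to $x'$ on $[0,\frac12]$, and through $X\circ\sigma$ on $[\frac12,1]$. Person $i<p$ then holds $s_i(t)+m_i(s_i(t),h_i(t))e$, where $h_i'>0$ on the first half and $h_i$ is constant on the second.

Replace $h_i$ by $h_i-\varepsilon$, and give person $p$ the remainder. Here $\varepsilon$ is smooth on $[0,1]$, vanishes at $0$, vanishes to infinite order at $1$, and has $\varepsilon'<0$ on $[\frac12,1)$. Such a function can be chosen with $|\varepsilon|+|\varepsilon'|$ below any prescribed positive continuous function on $[0,1)$. We can therefore keep all the previously positive derivatives positive, and the others become $-\varepsilon'>0$.

The conditions $Du_i(y)V>0$ are open, and are convex in $V$. So the corners, which can accumulate only at $t=1$, can be rounded in neighborhoods shrinking to zero. ∎

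Every regular point of $G$ in $\{G>0\}$ has a *box*, meaning a neighborhood with coordinates in an open cube, one coordinate being $G$. Two points of a box at different levels are joined by an ascent in the box. The next lemma uses only this fact, so it also holds for functions other than $G$.

**Lemma 4.** *Let $y$ and $y'$ be joined by a path of regular points in a level set, and let $N$ be a neighborhood of that path. An ascent ending at $y$ can be made to end at $y'$ by changing its last portion within $N$.*

*Proof.* Let $h$ be the level. Cover the path by boxes $B_0,\dots,B_k\subset N$, with $y\in B_0$ and $y'\in B_k$, such that consecutive boxes share a point of the path. Take $y_0\in B_0$ on the ascent just before $y$. Choose successively $y_j\in B_{j-1}\cap B_j$ with $G(y_{j-1})<G(y_j)<h$. Now join $y_0,\dots,y_k,y'$ inside the boxes. ∎

A *contour* is a component of $G^{-1}(h)$, where $h>0$ is a regular value. For $p\ge3$ we have $\dim M\ge2$, so a contour divides $M$ into a bounded inside and an unbounded outside. We call it a *coast* if $G$ increases toward the inside.

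Let $R$ be the set of endpoints of ascents from $s^0$, and put
$$b=\sup_RG,\qquad K=\overline R\cap G^{-1}(b).$$

**Lemma 5.**

1. *$R$ is open, $G<b$ on $R$, and $R$ contains every contour that it meets. In particular, it contains contours whose levels tend to $b$.*
2. *$K$ is a nonempty compact set of critical points. Each neighborhood of $K$ contains all points of $R$ whose level is close enough to $b$.*
3. *For $p\ge3$, a contour in $R$ that is not a coast has $s^0$ inside it.*

*Proof.* Part 1 follows from the existence of boxes, Lemma 4 and Sard's theorem. A box about a regular point of $K$ would meet $R$ and lead above the level $b$. The rest of part 2 is compactness.

For part 3, an ascent from $s^0$ to the contour meets it only at its end. It arrives from the lower side, which is the inside. ∎

## 5. A climbing lemma

Let $\varphi:\mathbf R\to\mathbf R$ be smooth. Let $\Phi:\mathbf R^2\to[0,\infty)$ be continuous and nondecreasing in its first variable. Assume that where $\Phi>0$, it is smooth and $\partial_1\Phi>0$. Put
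$$g(\xi,\eta)=\Phi(\varphi(\xi),\eta),\qquad \Delta=[0,A]\times[0,B],$$
and let $0<h_0<h_1=g(0,0)$.

**Lemma 6.** *Suppose that*

- *(a) $\varphi(\xi)<\varphi(0)$ for $0<\xi\le A$, and $g(0,\eta)<h_1$ for $0<\eta\le B$;*
- *(b) $g(A,\eta)\le h_0$ for $0\le\eta\le B$;*
- *(c) $g(0,\eta)>h_0$ for $0\le\eta<B$, while $g(0,B)=h_0$ and $\partial_\eta g(0,B)<0$.*

*Then $g$ has a climb from $(0,B)$ to $(0,0)$. If some derivative of $\varphi$ of positive order is nonzero at $0$, the climb can be made to end with a segment of the $\xi$-axis.*

*Proof.* For $h_0<h<h_1$, let $\eta_h$ be the least $\eta>0$ with $g(0,\eta)=h$. By (a),
$$g(0,\eta)>h\quad(0\le\eta<\eta_h),\qquad g(\xi,\eta_h)<h\quad(0<\xi\le A). \tag{2}$$

*Step 1: a separating arc at almost every level.* Call $h$ *good* if it is a regular value of $g$ and of its restrictions to both axes. Good values are dense. Since $g\le h_0$ on the top and right sides of $\Delta$, a good level is a compact one-manifold whose boundary lies on the other two sides.

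Let $\Gamma_h$ be the arc of this level that starts at $(0,\eta_h)$. At that point $\partial_\eta g<0$. By (2), the arc enters the region $\eta<\eta_h$, stays there, and does not return to the left side. So it ends on the bottom side, and it separates $(0,0)$ from $(A,B)$ in $\Delta$.

*Step 2: a crossing at every level.* Fix any $h\in(h_0,h_1)$, good or not. Let $\xi_*>0$ be the first point at which $\varphi$ takes a chosen regular value just below $\varphi(0)$. Then
$$\varphi>\varphi(\xi_*)\text{ on }[0,\xi_*),\qquad\varphi'(\xi_*)<0,\qquad g(\xi_*,0)>h .$$
By (2) there is a largest $\eta_*\in(0,\eta_h)$ with $g(\xi_*,\eta_*)=h$, and $g(\xi_*,\eta)\le h$ on $[\eta_*,\eta_h]$. Take $\xi'$ slightly larger than $\xi_*$, and consider the polygonal path with vertices
$$(0,0),\quad(0,\eta_*),\quad(\xi',\eta_*),\quad(\xi',\eta_h),\quad(A,\eta_h),\quad(A,B).$$

Before the point $(\xi_*,\eta_*)$ we have $g>h$, by (2) and the choice of $\xi_*$. At that point $\partial_\xi g<0$. After it $g<h$: on the second and third edges because $\varphi<\varphi(\xi_*)$, on the fourth by (2), and on the fifth by (b).

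Hence, for $h'$ in an open interval $I_h$ about $h$, the polygon meets the level $h'$ exactly once. It does so on a short horizontal segment where $\partial_\xi g<0$. If $h'$ is good, Step 1 shows that this point lies on $\Gamma_{h'}$. So for good $h'<h''$ in $I_h$, there is an ascent in $\Delta$ from $\Gamma_{h'}$ to $\Gamma_{h''}$.

*Step 3: the climb.* Choose good levels $k_1<k_2<\cdots$ tending to $h_1$, with consecutive ones in a common $I_h$. This is possible by compactness of each closed subinterval of $(h_0,h_1)$. By (c), we can take $k_1$ so close to $h_0$ that the left side provides an ascent from $(0,B)$ to $\Gamma_{k_1}$.

Join the successive ascents by Lemma 4, making the $j$th change within distance $1/j$ of $\Gamma_{k_j}$. Every limit point of the resulting path lies in $\Delta$ at level $h_1$. By (a), the origin is the only such point, so the path converges to it.

Under the last hypothesis, $\varphi'<0$ on some $(0,\delta]$. For large $j$, the lower end of $\Gamma_{k_j}$ lies in $(0,\delta]\times\{0\}$. Go there by Lemma 4 and finish along the axis. ∎

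## 6. Accessibility with four or more persons

In this section $p\ge4$. Since $x'\notin\theta$, we may number the persons so that $D\bar u_1$ and $D\bar u_2$ are not proportional at $x'$. Any prescribed person can be given the number 1. Fix a nonzero $v\in H$.

**Proposition 1.** *$R$ contains a coast.*

*Proof.* Consider the ray from $s^0$ in the direction $(0,0,v,0,\dots,0,-v)$. Persons 1 and 2 do not move along it. By Lemma 2, it contains no critical point with $G>0$.

If $R$ contained no coast, then by Lemma 5 the ray would meet contours in $R$ whose levels tend to $b$. It would therefore meet $K$, which consists of critical points. ∎

**Proposition 2.** *Let $\Sigma\subset R$ be a coast, and let $D$ be the union of $\Sigma$ and its inside. There is a climb from $s^0$ to a point at which $G$ attains its maximum over $D$.*

*Proof.* Let this maximum be $h_1$, attained at $z$. Restrict $G$ to the plane
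$$(\xi,\eta)\mapsto z+\xi\,(v,-v,0,\dots,0)+\eta\,(0,0,v,0,\dots,0,-v).$$
The restriction has the form $g=\Phi(\varphi(\xi),\eta)$ of section 5, with
$$\varphi(\xi)=-m_1(z_1+\xi v)-m_2(z_2-\xi v).$$

Move $\Sigma$ slightly inward, so that its level $h_0<h_1$ is also a regular value of $g(0,\cdot)$. It remains a coast in $R$ with $z$ inside. Moreover, $g-h_0$ has the same sign as $\varphi(\xi)+\psi(\eta)$, where
$$\psi(\eta)=\alpha-m_3(z_3+\eta v)-\sum_{3<i<p}m_i(z_i)-m_p(z_p-\eta v,h_0).$$

Let $P$ be the component of the origin in the intersection of $D$ with the plane. Its projections on the axes are compact intervals $I$ and $J$, each with $0$ in its interior. Let $A$ and $B$ be their right endpoints. We use two facts.

(i) *The rightmost point of $P$ on a horizontal line lies on $\Sigma$, and so does the highest point of $P$ on a vertical line.* Otherwise $P$ would extend further along the line.

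(ii) *A connected subset of $\{g\ge h_0\}$ that meets $P$ lies in $P$.* Indeed, $G<h_0$ immediately outside $\Sigma$, so $D\cap\{G\ge h_0\}$ is open and closed in $\{G\ge h_0\}$.

Let $\hat\xi$ be the largest maximizer of $\varphi$ on $I$, and let $\hat\eta$ maximize $\psi$ on $J$. By (i), for every $\eta\in J$ there is a $\xi\in I$ with $\varphi(\xi)+\psi(\eta)=0$. Thus $g\ge h_0$ on $\{\hat\xi\}\times J$. This segment meets $P$, so (ii) applies. The same argument works with the variables exchanged, and we obtain
$$\{\hat\xi\}\times J\subset P,\qquad I\times\{\hat\eta\}\subset P. \tag{3}$$

In particular $g(\hat\xi,0)\le h_1=g(0,0)$, which forces $\varphi(\hat\xi)=\varphi(0)$. Hence $g(\hat\xi,\cdot)=g(0,\cdot)$. Let $\eta_0$ be the largest $\eta\in J$ with $g(\hat\xi,\eta)=h_1$. We check the hypotheses of Lemma 6 on $[\hat\xi,A]\times[\eta_0,B]$, with $(\hat\xi,\eta_0)$ as origin.

- Condition (a) follows from (3) and the choice of $\hat\xi$ and $\eta_0$.
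- By (3) and (i), $(A,\hat\eta)\in\Sigma$. So $\varphi(A)+\psi(\eta)\le\varphi(A)+\psi(\hat\eta)=0$ on $J$. This gives (b), and also $\hat\xi<A$.
- Likewise $(\hat\xi,B)\in\Sigma$, so $\eta_0<B$. The function $g(\hat\xi,\cdot)$ is at least $h_0$ on $J$ and has $h_0$ as a regular value. This gives (c).

Lemma 6 now provides a climb from $(\hat\xi,B)\in\Sigma\subset R$ to the point $(\hat\xi,\eta_0)\in D$, whose level is $h_1$. ∎

Call $\bar u_i$ *nowhere flat* if no straight line has contact of infinite order with one of its indifference surfaces. A real-analytic $\bar u_i$ is nowhere flat. Otherwise it would be constant along a line all the way to the boundary of the orthant, contrary to B3.

**Theorem 1.** *Suppose $p\ge4$ and B1–B3 hold. From every $x\notin\theta$ there is an admissible curve to an LPO. If at least one $\bar u_i$ is nowhere flat, the curve can be taken smooth on all of $[0,1]$.*

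*Proof.* Propositions 1 and 2 give a climb from $s^0$ to a local maximum of $G$. Apply Lemmas 2 and 3.

Now let $\bar u_1$ be nowhere flat. Call the end of the climb $z$, and center the plane there. By Lemmas 6 and 3, it suffices to show that $\varphi-\varphi(0)$ does not vanish to infinite order at $0$.

Near a local maximum, $|DG|^2\le C\,(G(z)-G)$, as one sees by taking a short step along the gradient. So if $\varphi-\varphi(0)$ vanished to infinite order, $DG$ would do so too along the $\xi$-axis. Apply $DG$ to $(v,0,-v,0,\dots,0)$. By Lemma 2,
$$Dm_1(z_1+\xi v)v-Dm_3(z_3)v$$
would vanish to infinite order at $\xi=0$. Then $m_1(z_1+\xi v)$ would agree with an affine function of $\xi$ to infinite order, which is excluded. ∎

**Corollary 1.** *Suppose $p\ge4$ and B1–B3 hold. Every state either is a TO or is joined to an LPO by a trade curve that is piecewise smooth on $[0,1)$.*

*Proof.* First leave $\theta$, as in section 3, and then apply Theorem 1. ∎

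The proof also gives access to a global optimum under a condition on a single level set of $u$, however many local optima there are.

**Corollary 2.** *In Theorem 1, suppose that $u^{-1}(u(x))$ is connected and misses $\theta$. Then the curve can be chosen to end at a PO.*

*Proof.* By B3, $u$ is proper over a neighborhood of $u(x)$. Over a smaller neighborhood it is a proper submersion, hence a fibration. So the hypothesis persists at $x'$, if $x'$ is close to $x$.

The level set of $G$ through $s^0$ is then a single contour. Since $G$ has compact support, this contour is a coast, and the global maxima lie inside it. Apply Proposition 2 to a coast just inside it. ∎

## 7. Three persons: Second-order techniques

With three persons there are no two disjoint pairs. However, Lemma 2(2) still rules out the barrier of the Simon–Titus model.

**Theorem 2.** *Suppose $p\ge3$ and B1–B3 hold. For every $x\notin\theta$ and $\varepsilon>0$, there is an admissible curve from $x$, smooth on $[0,1]$, that ends within $\varepsilon$ of an LPO.*

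*Proof.* Since $K\subset\overline R$, it suffices to find local maxima of $G$ arbitrarily near $K$. Suppose instead that some neighborhood $N$ of $K$ contains none. We may assume $s^0\notin N$.

Take contours $\Sigma_j\subset R$ whose levels tend to $b$. Each has inside it a point $w_j\notin N$: a local maximum if $\Sigma_j$ is a coast, and $s^0$ otherwise. Pass to a subsequence with $w_j\to w\notin K$, and let $D$ be the component of $w$ in $M\setminus K$.

The set $D$ is bounded. Otherwise a compact path in $D$ would lead from $w$ out of a large ball containing the support of $G$. That path and a small ball about $w$ would miss $\Sigma_j$ for large $j$, putting $w_j$ outside $\Sigma_j$.

Let $O$ be the unbounded component of $M\setminus\overline D$, and put $W=\partial O$. Then $W\subset\partial D\subset K$.

*Case 1: $D^2G(y)\ne0$ at some $y\in W$.* Choose a direction $\nu$ with $\partial_\nu^2G(y)\neq0$. Near $y$, the set $Y=\{\partial_\nu G=0\}$ is a smooth hypersurface containing $K$. Take a small coordinate ball $V$ about $y$ that $Y$ cuts into two halves.

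The set $V\setminus W$ meets both $O$ and $D$, so it is disconnected. Hence $W$ contains all of $Y\cap V$, and $G=b$ there. Near $y$ and off $Y$, the function $G-b$ therefore has the sign of $\partial^2_\nu G(y)$. This sign is negative, since $y\in\overline R$. Thus $y$ is a local maximum, a contradiction.

*Case 2: $D^2G=0$ on $W$.* Write $m_p(\cdot)=m_p(\cdot,b)$. By Lemma 2, every $Q_i$ vanishes at $y_i$ for $y\in W$. By Sard's theorem, each component of $Dm_i(y_i)$ takes a null set of values as $y$ ranges over $W$.

Let $s\in D$. Since $p\ge3$, there is a ray from $s$ on which $s_i$ is constant, and this ray meets $W$. So each component of $Dm_i(s_i)$ takes a null set of values on the connected set $D$, and is constant there.

Consequently $\sum_im_i(s_i)$ is affine on the bounded domain $D$. By (1) it equals $\alpha$ on $\partial D$, and hence on $D$. Thus $G=b$ on $D$. Every point of $D$ is then a local maximum, and $D$ meets $N$, a contradiction. ∎

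The next theorem shows what a counterexample to exact accessibility must look like. Let $F_y^2$ be the second intrinsic derivative of $u$ at $y\in\theta$, as defined by Simon and Titus (1975, section 5). By their Proposition 1, at $y=X(s)$ it corresponds to a positive multiple of $D^2G(s)$.

**Theorem 3.** *Suppose B1–B3 hold, and that $F^2_y$ is not the zero form at any $y\in\theta$. Then from every $x\notin\theta$ there is an admissible curve to an LPO, smooth on $[0,1]$. For $p\ge3$, the hypothesis on $F^2_y$ holds if one person's indifference surfaces have nowhere vanishing second fundamental form.*

*Proof.* The last statement is Lemma 2(2).

First, $D^2G$ is negative semidefinite on $K$. If $\partial_\nu^2G(y)>0$ at some $y\in K$, there are points of $R$ arbitrarily near $y$ with $\partial_\nu G\neq0$. From each of them, a segment in one of the directions $\pm\nu$ is an ascent that gains a fixed positive amount. This contradicts the definition of $b$.

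By compactness there is thus a $\kappa>0$ such that every point near $K$ has a unit vector $\nu$ with $D^2G(\nu,\nu)<-4\kappa$. Call $\nu$ *steep* at $s$ if $|\nu|\le1$ and $D^2G(s)(\nu,\nu)<-2\kappa$.

Since $DG=0$ on $K$, there are $\rho>0$, $h_-<b$ and an open neighborhood $N$ of $K$ with the following property. For $s\in N$ and $\nu$ steep at $s$, the function $\tau\mapsto G(s+\tau\nu)$ has negative second derivative on $[0,\rho]$ and is below $h_-$ at $\tau=\rho$. Choose a regular value $h$ with $\max(h_-,G(s^0))<h<b$ and $R\cap\{G\ge h\}\subset N$.

Fix $y\in K$, a ball $V\subset N\cap\{G>h\}$ about $y$, and a point $z\in V$. Take an ascent from $s^0$ into $V$, keep the part from level $h$ onward, and continue straight to $z$. This gives a path $\sigma$ in $N$ with $\sigma(0)\in R$, $G(\sigma(0))=h$, and $G(\sigma(t))>h$ for $t>0$.

Choose a continuous steep vector $\nu(t)$ along $\sigma$, with $DG(\sigma(0))\nu(0)\le0$. To do so, patch locally constant unit vectors by convex combinations, after adjusting signs so that $D^2G(\nu,\nu')\le0$ at each transition.

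For each $t$, the equation $G(\sigma(t)+\tau\nu(t))=h$ has a unique root $\tau(t)\in[0,\rho]$. This root is continuous in $t$, and $\tau(0)=0$. By Lemma 4, $z+\tau(1)\nu(1)\in R$.

From that point, move back along the segment to $z$. This is a climb up to the maximum of $G$ on the segment, so $G(z)\le b$. As $z\in V$ was arbitrary, $y$ is a local maximum. Taking $z=y$ gives a climb to $y$ that ends with a straight segment. Apply Lemmas 2 and 3. ∎

## 8. Inaccessible optima

Both examples come from a *sum*, by which we mean a function
$$S(v)=\sum_i f_i(v_i)\quad\text{on}\quad L=\Big\{v\in(\mathbf R^{c-1})^p\ \Big|\ \sum_i v_i=0\Big\}.$$
Suppose the $f_i$ are smooth with bounded gradients, and $\{S\ge\ell\}$ is compact. Take $a=p\Lambda e$, write holdings as $\Lambda e+(v_i,\mu_i)$, and put
$$q_i=\mu_i+f_i(v_i)+C\sum_jv_{ij}.$$
For large $C$ these utilities satisfy B2, and $\sum q_i=S(v)$. For large $\Lambda$, the set $Z=\{q_i\ge\ell/p\text{ for all }i\}$ is a compact subset of $\Omega$.

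Lemma 1 gives an economy satisfying B1–B3. Every $v$ with $S(v)>\ell$ occurs in a state with all $q_i>\ell/p$. Trade curves from such a state stay in a compact subset of the interior of $Z$, and $S$ increases strictly along them.

In $Z$, the set $\theta$ corresponds to the critical points of $S$. An LPO in $Z$ gives a local maximum of $S$, because any increase of $S$ can be shared by adjusting the $\mu_i$.

### Example 1: two persons

This is a version of Example 2 of Simon and Titus. Take $p=2$, $c=3$, $f_2=0$ and $\ell=-\frac12$. In polar coordinates $(r,\omega)$, with $\rho=r-1$, let
$$f_1=\begin{cases}e^{-1/(1-r^2)}&r<1,\\ 0&r=1,\\ -e^{-1/\rho}\big(2+\sin(\omega-\rho^{-2})\big)&r>1.\end{cases}$$
There is no critical point with $r>1$, and the origin is the only local maximum.

Suppose a continuous path from $r>1$ reaches the unit circle. As it first does so, $\omega$ converges and $\omega-\rho^{-2}\to-\infty$. On late half-periods during which the sine passes from $-1$ to $1$, the change in $1/\rho$ tends to zero. The negative number $f_1$ is then multiplied by nearly $3$, so the path is not increasing.

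Trade from $r>1$ therefore stays a positive distance from every LPO.

*Remark.* Axiom B3 cannot simply be dropped from Theorem 1. With the unmodified utilities $q_i$, one can add any number of persons with $f_i=0$, and the barrier remains.

### Example 2: three persons

Now let $p=3$ and $c\ge2$, and put $\|v\|=\max|v_i|$. On $L$, at least two of the $|v_i|$ are at least $\|v\|/2$, and $\sum|v_i|\ge2\|v\|$. The *radial derivative* of a sum is $\sum Df_i(v_i)v_i$. At a critical point $z$, the three derivatives $Df_i(z_i)$ have a common value $\pi$, the *price*.

Call a sum *simple* if it has finitely many critical points, no two of them have the same $i$th coordinate for any $i$, and $|DS|$ is bounded away from zero outside a compact set. We use the following observation repeatedly.

(∗) *Let $z$ be a critical point of a simple sum, and let $r$ be small. Then $|DS|$ has a positive lower bound on the set where $\|v-z\|\ge r$ and some $|v_i-z_i|\le r$. So a sufficiently $C^1$-small change of each $f_i$ within distance $r$ of $z_i$ neither creates nor disturbs critical points outside the ball $\|v-z\|<r$.*

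A critical point $z$ is a *flat summit* if, for each $i$ and small $w$,
$$f_i(z_i+w)=f_i(z_i)+\pi w-\psi(|w|),$$
where $\psi$ is smooth, vanishes to infinite order at $0$, and has $\psi'(t)>0$ for small $t>0$.

**Lemma 7.** *There is a simple sum $T=\sum\tau_i(v_i)$, with $\tau_i(w)=-|w|^2$ for large $|w|$, such that*
$$\max_{\|v\|=1/10}T<\min_{\|v\|=1}T,\qquad\max_{\|v\|\ge1/10}T<T(0), \tag{4}$$
*and every local maximum with $\|v\|>1/10$ is a flat summit.*

We call $T$ a *trap*. Its *outer sphere* is $\|v\|=1$ and its *inner sphere* is $\|v\|=1/10$.

*Proof.* Start with $\tau_i(w)=\max(|w|,\frac32-30|w|)$ for $|w|\le1$. Continue it as a decreasing function of $|w|$, equal to $-|w|^2$ for $|w|\ge2$. Then $T\le1.7$ on the inner sphere and $T\ge2$ on the outer sphere. Also $T\le3.5$ for $\|v\|\ge1/10$, while $T(0)=4.5$. So (4) holds, and it survives all the uniformly small changes below.

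*Making the sum simple.* Smooth the $\tau_i$ on a compact set. Adding small generic linear forms, cut off far away, makes the critical points nondegenerate and finite in number. Adding small multiples of $|w-z_i|^2$ near their coordinates makes each Hessian $P_i=D^2\tau_i(z_i)$ invertible.

Suppose two critical points $z,z'$ have the same price. Choose $j$ with $z_j\ne z_j'$, and add a small linear form $l\neq0$ to $\tau_j$ near $z_j$ only. The price of $z'$ is unchanged. The first-order changes at $z$ satisfy
$$P_i\,\delta v_i=\delta\pi\quad(i\ne j),\qquad P_j\,\delta v_j+l=\delta\pi,\qquad\sum\delta v_i=0 .$$
Here $\delta\pi=0$ would force $l=0$, so the price of $z$ moves. Finitely many such steps make all prices distinct. Critical points that share a coordinate share their price, so the sum is now simple.

*Flattening the maxima.* Move a local maximum to the origin and discard the affine parts of the $\tau_i$. The radial derivative is at most $-\kappa\|v\|^2$ on a small ball, for some $\kappa>0$.

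Take a cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ beyond $\delta$, and with $|t\chi'(t)|\le\delta$. Replace $\tau_i(w)$ by
$$(1-\chi(|w|))\,\tau_i(w)-\chi(|w|)\,|w|^2 .$$
We have
$$|\chi(|v_i|)-\chi(\|v\|)|\,|v_i|^2\le\delta|v_i|^2\log(\|v\|/|v_i|)\le\delta\|v\|^2 .$$
So the new radial derivative is within $O(\delta\|v\|^2)$ of a convex combination of the old one and $-2\sum|v_i|^2$. For small $\delta$ it is negative on the punctured ball. The change is $O(\delta)$ in $C^1$, so (∗) applies elsewhere.

Now each $\tau_i$ equals $-|w|^2$ near $0$. On a much smaller interval, replace the derivative $2t$ of this profile by a small positive function equal to $(e^{-1/t^2})'$ near $0$, and integrate inward. The radial derivative stays negative, and (∗) applies again. The maximum has become a flat summit. ∎

**Lemma 8.** *Let $z$ be a flat summit of a simple sum. One can change the $f_i$, arbitrarily near $z_i$ and by arbitrarily little in any given $C^k$ norm, so that $z$ is replaced by a rescaled trap centered at $z$. The new sum is simple. Its critical points are those of the trap together with the old ones other than $z$.*

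*Proof.* Take $z=0$ and discard affine parts, so that $f_i=-\psi(|w|)$ for $|w|\le r$. For $\delta<r$, define $\tilde\psi=\psi$ on $[\delta,r]$ and
$$\tilde\psi'(t)=\chi(t/\delta)\,2\varepsilon t+(1-\chi(t/\delta))\,\psi'(t),$$
where $\chi$ is a fixed cutoff, equal to $1$ on $[0,\frac12]$ and to $0$ beyond $1$. For small $\varepsilon>0$ we have $\tilde\psi'(t)\ge2\varepsilon t$ on $[0,r]$.

Let $\beta=\delta/C_1$, where $C_1$ is a large constant depending only on $T$, and put
$$\tilde f_i(w)=-\tilde\psi(|w|)+\varepsilon\beta^2\big(\tau_i(w/\beta)+|w/\beta|^2\big).$$
The last term is supported in $|w|<\delta/2$. On $\|v\|\le\delta/2$ the new sum is a constant plus $\varepsilon\beta^2T(v/\beta)$. This ball contains both spheres and all critical points of the rescaled trap in its interior.

For $\delta/2\le\|v\|\le r$, the radial derivative is at most $-\varepsilon\delta^2/2+O(\varepsilon\beta^2)$, which is negative. Since $\psi$ vanishes to infinite order, the change is $C^k$-small if we take first $\delta$ and then $\varepsilon$ small. Now apply (∗). ∎

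**Theorem 4.** *For every $c\ge2$ there is a three-person economy satisfying B1–B3, and a nonempty open set of states outside $\theta$, from which no continuous trade curve reaches an LPO.*

*Proof.* Let $S_0=-\sum\psi(|v_i|)$, where $\psi=e^{-1/t^2}$ near $0$, $\psi'>0$ for $t>0$, and $\psi'=1$ for large $t$. Its only critical point is a flat summit at the origin, which we call *exposed*.

Obtain $S_{j+1}$ from $S_j$ by applying Lemma 8 at every exposed summit. The exposed summits of $S_{j+1}$ are the local maxima of the new traps that lie outside their inner spheres. Thus every other local maximum of $S_{j+1}$ lies on or inside the inner sphere of some trap.

At stage $j$, surround each exposed summit $z$ by a ball $\|v-z\|\le r_j$, where $r_j\to0$ and (∗) applies. For $j\ge1$, take this ball inside the region $\beta/10<\|v-z'\|<\delta/2$ of its parent trap, centered at $z'$. Make the changes of stage $j$ within $r_j$ of the $z_i$.

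Let $N_j$ be the set where $|v_i-z_i|\le r_j$ for some $i$ and some exposed summit $z$ of $S_j$. These closed sets decrease with $j$. Choose the successive changes so small that:

1. the $f_i$ converge with all derivatives, giving a smooth sum $S$ whose terms have bounded gradients;
2. $S$ has no critical point in $N_j$ outside the balls of stage $j$;
3. for every inserted trap, the rescaled inequalities (4) hold for $S$ on that trap's ball of radius $\delta/2$.

This is possible because each stage imposes finitely many positive bounds on the total size of the remaining changes. Note that $S=S_j$ outside $N_j$.

Let $v$ be a local maximum of $S$. If $v$ lay in every $N_j$, then by condition 2 it would lie in a ball of every stage. By the second inequality in (4), the centers of the parent traps would all have larger values of $S$. These centers converge to $v$, which is impossible.

So $v\notin N_j$ for some $j$, and $v$ is a local maximum of $S_j$ that is not exposed. It therefore lies on or inside the inner sphere of a trap.

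A path to $v$ from outside the ball of stage $0$ crosses the outer sphere of that trap and later meets its inner sphere. By the first inequality in (4), $S$ cannot be increasing along it. Finally, $S$ has no critical point outside the ball of stage $0$. The economy associated with $S$, for any sufficiently low $\ell$, has the required properties. ∎

*Remark.* The radial derivative of $S$ is negative far from the origin, so its low level sets are regular and connected. Hence Corollary 2 also fails for three persons.

Two questions remain. For $p\ge4$, can the curve always be made smooth at its last instant, even when nobody is nowhere flat? For $p=3$, can one always reach a TO, even though one cannot always reach an LPO?

## References

Bottazzi, J.-M., 1994, Accessibility of Pareto optima by Walrasian exchange processes, Journal of Mathematical Economics 23, 585–603.

Debreu, G., 1972, Smooth preferences, Econometrica 40, 603–615.

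Guillemin, V. and A. Pollack, 1974, Differential topology (Prentice-Hall, Englewood Cliffs, N.J.).

Homma, T., 1952, A theorem on continuous functions, Kodai Mathematical Seminar Reports 4, 13–16.

de Melo, W., 1977, Accessibility of an optimum, in: Geometry and topology, Lecture Notes in Mathematics 597 (Springer, Berlin).

Schecter, S., 1977, Accessibility of optima in pure exchange economies, Journal of Mathematical Economics 4, 197–216.

Simon, C.P. and C. Titus, 1975, Characterization of optima in smooth Pareto economic systems, Journal of Mathematical Economics 2, 297–330.

Smale, S., 1973, Global analysis and economics I, Pareto optimum and a generalization of Morse theory, in: M. Peixoto, ed., Dynamical systems (Academic Press, New York).

Smale, S., 1976, Exchange processes with price adjustment, Journal of Mathematical Economics 3, 211–226.

Wan, Y.H., 1975, Morse theory for two functions, Topology 14, 217–228.

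Whittaker, J.V., 1966, A mountain-climbing problem, Canadian Journal of Mathematics 18, 873–882.
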